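# COUNTERFACTUAL FAIRNESS AND INFORMATION TRADE-OFFS: THE EXACT PRICE OF MONOTONE RELAXATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relaxing counterfactual fairness lets information about a sensitive attribute enter a prediction. Disclosed information cannot be withdrawn, so each relaxation should extend the previous one. The prediction may also be used with losses that its designer does not know. We determine the worst-case information cost of meeting both requirements. Call a release $\rho$-useful if, for every loss based on the outcome's mean, it is as good as a report of the attribute that is truthful with probability $\rho$ and random otherwise. For an $m$-dimensional outcome and any number of groups, a single such release costs $\frac m2\log\frac1{1-\rho^2}$ nats in the worst case. We construct one monotone path of calibrated predictors that meets every level $\rho$ within a factor $C^\star=1.2277\ldots$ of this cost, and we prove that no smaller universal factor is possible. For small budgets we characterize all attainable cost profiles and show that releasing conditionally independent pieces is minimax optimal.

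## 1 INTRODUCTION

Predictions in lending, hiring and health care are often subject to fairness requirements that change over time. An institution may begin with a strict requirement and loosen it when the loss of accuracy proves too large. Its earlier predictions remain on record, and different users act on them with different objectives. A relaxation should therefore be judged by everything disclosed so far, and under many losses at once.

Counterfactual fairness (CF) asks that an intervention on the sensitive attribute leave an individual's prediction unchanged (Kusner et al., 2017). Zhou et al. (2024) found the optimal exactly fair predictor in invertible causal models. Anonymous (2026) allows a fraction $\epsilon$ of each counterfactual gap to remain. Under squared loss, the optimum $\phi^\epsilon$ then interpolates linearly between the fair predictor and the Bayes predictor.

A small gap does not imply a small disclosure. Given the individual's latent state, $\phi^\epsilon$ determines the Bayes prediction for every $\epsilon>0$. Anonymous (2026, Section 7) considers budgeting sensitive information instead and lists several obstacles. The amount needed for a given accuracy is unclear, the information need not split into independent pieces, and the strategy may not be monotone in the target accuracy. We give sharp worst-case answers to these three questions.

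Gradual release has been studied in privacy (Koufogiannis et al., 2015; Girgis et al., 2020) and in fair representation learning (Gitiaux & Rangwala, 2022). In source coding it is called successive refinement (Equitz & Cover, 1991). Under squared error, refinement costs at most half a bit per coordinate (Lastras & Berger, 2001). Zou et al. (2026) show that every square-integrable law has a self-coupling that attains the Gaussian correlation with no more than the Gaussian mutual information. The last two results concern quadratic criteria, whereas a guarantee for all losses requires a comparison in convex order, in the spirit of Blackwell (1953). Stochastic localization (Eldan, 2013; 2020; El Alaoui & Montanari, 2022) provides a monotone process with controlled information. Its direct analysis certifies our level $\rho$ at cost $\frac m2\log\frac1{1-\rho}$, which is too large by a factor of order $1/\rho$ for small $\rho$.

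We use the linear interpolation as a benchmark for all losses. Our results involve the quantities

$$G_m(\rho):=\frac m2\log\frac1{1-\rho^2},\qquad C^\star:=\min_{x>1}\frac{\log x}{2(1-1/x)^2}=1.2277\ldots$$

We make three contributions.

- We construct, in every model, a monotone path that is $\rho$-useful at each level $\rho$ and leaks at most $C^\star G_m(\rho)$. Its mean predictions trace the interpolation path $\phi^\epsilon$.
- We prove that $C^\star$ is optimal, even for a single known loss and finitely many groups. Without monotonicity the optimal constant is $1$.
- We characterize the whole small-budget region for any finite set of levels, and show that conditionally independent pieces attain it.

## 2 SETUP

Let $A$ be the sensitive attribute, $U$ the latent state and $X=F_X(U,A)$ the covariates, all with values in standard Borel spaces. The attribute may be categorical, intersectional or continuous. The outcome $Y\in\mathbb R^m$ is integrable. A label with $m+1$ classes is encoded by $Y\in\{0,e_1,\dots,e_m\}$. Logarithms are natural.

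**Assumption 1.** *(i) $A$ and $U$ are independent. (ii) $U$ is a measurable function of $(X,A)$.*

This is the assumption of Zhou et al. (2024) and Anonymous (2026), and Section 5 removes it. Write

$$\mu_a(u):=\mathbb E[Y\mid U=u,A=a],\qquad S:=\mu_A(U),\qquad \bar\mu(u):=\mathbb E[S\mid U=u],$$

$$\phi^\epsilon_a(u):=(1-\epsilon)\bar\mu(u)+\epsilon\mu_a(u).$$

**Releases and leakage.** A release $Z$ is a random element computed from $(X,A)$ and independent randomness. The user also knows $U$, which interventions on $A$ do not affect. The leakage and the induced predictor are

$$\mathcal L(Z):=I(A;Z\mid U),\qquad M(Z):=\mathbb E[Y\mid Z,U].$$

The leakage vanishes exactly when an individual's release has the same law under almost every value of the attribute. The predictor $M(Z)$ is calibrated by definition.

**Prediction risk.** We consider losses of the form $\ell(d,y)=\ell_0(y)-\langle\alpha(d),y\rangle-\beta(d)$, where $d$ is a decision and $\ell_0(Y)$ is integrable. They include squared loss and every real-valued loss on finitely many classes. The Bayes risk given $(Z,U)$ is

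$$R_\ell(Z)=\mathbb E\ell_0(Y)-\mathbb E\Psi_\ell(M(Z)),\qquad \Psi_\ell(s):=\sup_d\{\langle\alpha(d),s\rangle+\beta(d)\}.$$

**Usefulness.** A release is *$\rho$-useful* if

$$\mathbb E\Psi(M(Z))\ \ge\ \mathbb E\Psi\big(\phi^\rho_A(U)\big)\tag{1}$$

for every lower semicontinuous convex $\Psi:\mathbb R^m\to(-\infty,\infty]$. It is *$\rho$-useful for $\ell$* if (1) holds for $\Psi_\ell$.

To interpret this, let $\tilde A$ equal $A$ with probability $\rho$ and be redrawn independently otherwise, as in randomized response (Warner, 1965). Then $M(\tilde A)=\phi^\rho_{\tilde A}(U)$. So (1) says that $R_\ell(Z)\le R_\ell(\tilde A)$ for every loss. The report $\tilde A$ itself leaks about $\rho\log N$ nats when there are many equally likely groups, $N$ in all.

**Monotonicity.** A family of releases indexed by levels is *monotone* if each release is a function of every release at a higher level. Its leakage at any level thus accounts for all earlier disclosures.

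## 3 MONOTONE RELAXATION PATHS

We begin with a single level. The building block is an exchangeable pair with the linear regression property of Stein (1986) and with bounded information.

**Proposition 3.1.** *Let $\nu$ be an integrable law on $\mathbb R^m$ with mean $\bar s$, and let $r\in[0,1)$. There is an exchangeable pair $(S,S')$ with marginals $\nu$ such that*

$$\mathbb E[S'\mid S]=\bar s+r(S-\bar s),\qquad I(S;S')\le G_m(r).$$

*Consequently, for each $\rho\in(0,1)$, every model has a $\rho$-useful release with leakage at most $G_m(\rho)$. If $Y=A\sim N(0,I_m)$, every $\rho$-useful release leaks at least $G_m(\rho)$.*

These releases need not be nested. Our main theorem gives the cost of nesting them.

**Theorem 3.2 (price of monotonicity).**

*(i) Every model has a monotone family $(Z_\rho)_{0<\rho<1}$ such that each $Z_\rho$ is $\rho$-useful and*

$$\mathcal L(Z_\rho)\le\min\big\{C^\star G_m(\rho),\ G_m(\rho)+0.14\,m\big\}.$$

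*Both guarantees also hold conditionally on $U=u$, for almost every $u$. Moreover,*

$$\mathbb E[M(Z_\rho)\mid U,A]=\phi_A^{\epsilon(\rho)}(U),\qquad \rho^2\le\epsilon(\rho)\le C^\star\rho^2,\tag{2}$$

*where $\epsilon(\cdot)$ is an increasing bijection of $(0,1)$ that does not depend on the model.*

*(ii) For every $0<C<C^\star$ there are a dimension $m$, a classification model with finitely many groups, a loss $\ell$, and levels $\rho_1<\dots<\rho_n$ with the following property. If $(Z_1,\dots,Z_n)$ is monotone and each $Z_k$ is $\rho_k$-useful for $\ell$, then $\mathcal L(Z_k)>C\,G_m(\rho_k)$ for some $k$.*

By (2), every counterfactual gap of the mean prediction is exactly the fraction $\epsilon(\rho)$ of the Bayes gap. By (ii), knowing the loss in advance would not improve the constant.

A designer may care more about some levels than about others. Near exact fairness we can describe every possible compromise. For $0=b_0\le b_1\le\dots\le b_n$, define

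$$Q_k(b):=\sum_{j\le k}b_j^2\,\mathbf 1\{b_j>b_{j-1}\}.$$

**Theorem 3.3 (small-budget region).** *Fix $0<t_1<\dots<t_n$ and $w_1,\dots,w_n>0$. The following are equivalent.*

*(a) For every $\eta>0$ and all sufficiently small $\delta>0$, every model in every dimension $m$ has a monotone family in which each $Z_k$ is $\delta t_k$-useful and $\mathcal L(Z_k)\le(1+\eta)\,m\delta^2w_k/2$.*

*(b) There is a random sequence $0=b_0\le b_1\le\dots\le b_n$ with $\mathbb Eb_k\ge t_k$ and $\mathbb EQ_k(b)\le w_k$ for all $k$.*

*When these hold, the releases in (a) can consist of a public random seed and pieces that are independent given $(U,A)$ and the seed.*

In the worst case, raising usefulness from $b_{j-1}$ to $b_j$ requires a new piece at the full price $b_j^2$. Condition (b) is a variant of online bidding (Chrobak et al., 2008), and we borrow from that problem the idea of a randomly shifted geometric schedule.

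### 3.1 REGRESSION TASK: SQUARED LOSS

Suppose $Y$ is square integrable, and let $D:=\mathbb E|S-\bar\mu(U)|^2$ be the excess risk of exact CF. For $M=M(Z_\rho)$, calibration and (2) give

$$\mathbb E|M-\bar\mu(U)|^2=\mathbb E\langle M-\bar\mu(U),S-\bar\mu(U)\rangle=\epsilon(\rho)D.$$

The excess risk along the path is therefore exactly $(1-\epsilon(\rho))D$. The deterministic predictor $\phi^\epsilon$ has excess risk $(1-\epsilon)^2D$ and may have infinite leakage. Taking $\rho^2=2\epsilon-\epsilon^2$ gives at least the same accuracy with leakage at most $C^\star m\log\frac1{1-\epsilon}$.

### 3.2 CLASSIFICATION TASK: CROSS-ENTROPY LOSS

Here $\Psi_\ell$ is the negative entropy. Identifying mean vectors with class distributions, the same path satisfies

$$I(Y;Z_\rho\mid U)\ \ge\ \mathbb E\,D_{\rm KL}\big(\phi^\rho_A(U)\,\|\,\bar\mu(U)\big),\qquad I(A;Z_\rho\mid U)\le C^\star G_m(\rho).$$

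The first quantity is the reduction in risk relative to exact CF. The class probabilities need not be bounded away from zero.

## 4 PATH CONSTRUCTION

Fix $u$ and center the score. At each step we apply Proposition 3.1 to the conditional law of $S$ given the past releases, and we release its partner. If the step has parameter $r_k$ and partner $S_k$, the prediction becomes

$$M_k=M_{k-1}+r_k(S_k-M_{k-1}).$$

The next lemma records the effect of these steps and allows infinitely many small initial ones.

**Lemma 4.1.** *Let $S$ be centered and integrable, and let $(\epsilon_k)_{k\in\mathbb Z}\subset(0,1)$ be strictly increasing. Put*

$$r_k:=\Big(\frac{\epsilon_k-\epsilon_{k-1}}{1-\epsilon_{k-1}}\Big)^{1/2},\qquad v_k:=r_k+(1-r_k)\epsilon_{k-1}.$$

*There are random vectors $(M_k)_{k\in\mathbb Z}$, coupled with $S$, whose histories $H_k=(M_j)_{j\le k}$ satisfy*

$$\mathbb E[S\mid H_k]=M_k,\qquad \mathbb E[M_k\mid S]=\epsilon_kS,\qquad I(S;H_k)\le\frac m2\log\frac1{1-\epsilon_k},$$

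*and $\mathbb E\Psi(M_k)\ge\mathbb E\Psi(v_kS)$ for every lower semicontinuous convex $\Psi$.*

Large steps give much usefulness for their cost but leave gaps between levels. Small steps fill the gaps but give little usefulness. To balance these effects, let $q=3.51286\ldots$ be the root above $1$ of $q=1+2\log q$. It attains the minimum defining $C^\star$, so $C^\star=q^2/(4(q-1))$. Draw a public $\xi\sim\mathrm{Unif}[0,1)$ and set

$$\kappa:=\frac{q^2}{q^2-1},\qquad z_k:=q^{k+\xi},\qquad \epsilon_k:=\frac{\kappa z_k^2}{1+2z_k+\kappa z_k^2}.\tag{3}$$

The release $Z_\rho$ consists of $\xi$ and all $M_k$ with

$$z_k<q\,\frac{q^\rho-1}{q-q^\rho}.\tag{4}$$

The threshold increases with $\rho$, so the family is monotone. For finitely many groups, each step can be obtained from a finite convex program: minimize $I(S;S')$ under the linear constraints of Proposition 3.1.

## 5 LIMITED CAUSAL KNOWLEDGE AND ESTIMATED PREDICTORS

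Now drop Assumption 1 and put $S:=\mathbb E[Y\mid X,A]$. Let $V$ be any statistic of $(X,A)$, such as an estimated latent state, and let $\hat S=\hat\mu(X,A)$ be an integrable fitted score. Run the construction with $(V,\hat S)$ in place of $(U,S)$, and write $\hat M_\rho=\mathbb E[\hat S\mid V,Z_\rho]$. This uses the joint law of $(V,\hat S)$, which involves no labels.

**Proposition 5.1.** *In any causal model,*

$$I(A;V,Z_\rho\mid U)\le I(A;V\mid U)+C^\star G_m(\rho).$$

*Suppose $\ell$ has finitely many decisions and $|\alpha(d)|\le\Lambda$. The decision $\hat d$ that maximizes $\langle\alpha(d),\hat M_\rho\rangle+\beta(d)$ satisfies*

$$\mathbb E\ell(\hat d,Y)\le\mathbb E\ell_0(Y)-\mathbb E\Psi_\ell\big((1-\rho)\mathbb E[S\mid V]+\rho S\big)+2\Lambda\,\mathbb E|\hat S-S|.$$

Error in the score affects only the risk bound. The term $I(A;V\mid U)$ vanishes whenever $V$ is counterfactually invariant. A constant $V$ always qualifies and needs no causal knowledge.

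## 6 EXAMPLES

### 6.1 TWO GROUPS

On two points, the regression identity in Proposition 3.1 determines the pair: keep $S$ with probability $r$ and redraw it otherwise. These pairs can be nested. Start a Markov chain at $S$, redraw its state at rate one from the law of $S$ given $U$, and let $Z_\rho$ be its trajectory from time $\log(1/\rho)$ onward. By the Markov property, $Z_\rho$ is $\rho$-useful and leaks at most $G_1(\rho)$. Thus a binary attribute needs no extra factor for monotonicity.

### 6.2 MANY NEARLY ORTHOGONAL GROUPS

Given unit vectors $c_1,\dots,c_N\in\mathbb R^m$, define a *matching model* as follows. The variables $U$ and $X$ are constant, $A$ is uniform on $\{1,\dots,N\}$, and the label has mean

$$\mu_a=p^\circ+\frac{c_a}{(m+1)^2},\qquad p^\circ:=\frac{(1,\dots,1)}{m+1}.$$

The user chooses $i\in\{1,\dots,N\}$ and incurs the *matching loss* $2-\langle c_i,Y-p^\circ\rangle$.

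A good low-leakage release names a vector $c_i$ that is slightly correlated with $c_A$. If the vectors are nearly orthogonal, a better match must point in a new direction, and the earlier disclosure does not help to pay for it. These models give the lower bounds in Theorems 3.2 and 3.3.

## 7 DISCUSSION

A budget on counterfactual gaps and a budget on sensitive information can be met by the same calibrated path. The worst-case information depends on the dimension of the outcome and is bounded independently of the number of groups. The concern that relaxation may fail to be monotone is justified, and restoring monotonicity raises the worst-case leakage by about 23%.

The results have limits. They are population statements. Leakage averages over attribute values, and the gap identity (2) averages over the predictor's randomness. The lower bound uses many classes and exponentially many groups, so the best constant for a fixed dimension may be smaller. The exact region away from small budgets also remains open.

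## AI USE STATEMENT

This manuscript, including its proofs, was written by an AI system.

## A PROOFS

We use three standard facts.

- **(F1)** Mutual information is lower semicontinuous under weak convergence of joint laws.
- **(F2)** If a Borel subset of the product of a standard Borel space and a Polish space has nonempty compact sections, it contains the graph of a Borel map (Kechris, 1995, Theorem 18.18).
- **(F3)** For centered $S$ and convex $\Psi$, the function $v\mapsto\mathbb E\Psi(vS)$ is convex. By Jensen's inequality it is minimal at $0$, so it is nondecreasing on $[0,\infty)$.

By monotone convergence, it suffices to test convex-order inequalities on maxima of finitely many affine functions.

### A.1 Proof of Proposition 3.1

**The localization process.** First let $\nu$ have weights $p_i(0)$ on distinct points $x_1,\dots,x_N$. For a probability vector $p$, let $a$ and $\Sigma$ be the corresponding mean and covariance, and let $\mathrm{rk}\le m$ be the rank of $\Sigma$. Put $y_i:=(\Sigma^\dagger)^{1/2}(x_i-a)$, where $\dagger$ denotes the pseudoinverse. Then

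$$\sum_ip_iy_i=0,\qquad \sum_ip_i|y_i|^2=\mathrm{rk},\qquad \sum_jp_jx_j\langle y_j,y_i\rangle=x_i-a\quad\text{if }p_i>0.\tag{5}$$

We use covariance-normalized stochastic localization (Eldan, 2013; Eldan et al., 2020):

$$dp_i=p_i\langle y_i,dW_t\rangle,$$

where $W$ is a standard Brownian motion with augmented filtration $(\mathcal F_t)$.

On the relative interior of a face of the simplex, the range of $\Sigma$ is constant, so the coefficients are smooth. By (5) they are bounded and tangent to the face. A strong solution therefore exists until it leaves all compact subsets of that open face. Being a bounded martingale, it converges at that time to a point of a smaller face, where we restart it. After at most $N-1$ restarts this defines a continuous martingale for all $t\ge0$.

By (5), the covariation of $p_i$ and $a$ is $p_i(x_i-a)\,dt$. Itô's formula then shows that

$$e^t\,p_i(t)(x_i-a_t)\quad\text{is a martingale.}\tag{6}$$

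**The pair.** Choose $T$ with $1-e^{-T}=r$. Given $\mathcal F_T$, draw $S$ and $S'$ independently from $p(T)$. Their conditional law at time $t\le T$ is

$$\pi_{ij}(t):=\mathbb E[p_i(T)p_j(T)\mid\mathcal F_t].$$

This matrix is symmetric with marginals $p(t)$. By (6),

$$\sum_j\pi_{ij}(t)(x_i-x_j)=e^{-(T-t)}p_i(t)(x_i-a_t).$$

With $r(t):=1-e^{-(T-t)}$, this reads

$$\sum_j\pi_{ij}(t)(x_j-a_t)=r(t)\,p_i(t)(x_i-a_t).$$

At $t=0$ we obtain the regression identity. At a general time we obtain

$$\sum_{i,j}\pi_{ij}|y_i+y_j|^2=2(1+r(t))\,\mathrm{rk}_t.\tag{7}$$

**The information bound.** By martingale representation, $d\pi_{ij}=\langle h_{ij},dW_t\rangle$, where $h_{ij}=h_{ji}$ and $\sum_jh_{ij}=p_iy_i$ almost everywhere. Let $\mathsf H$ denote Shannon entropy. Apply Itô's formula to $(x+\eta)\log(x+\eta)$ and let $\eta\downarrow0$. Monotone convergence gives

$$\mathsf H(p(0))-\mathbb E\mathsf H(p(T))=\frac12\mathbb E\int_0^T\mathrm{rk}_t\,dt,$$

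$$\mathsf H(\pi(0))-\mathbb E\mathsf H(\pi(T))=\frac12\mathbb E\int_0^T\sum_{i,j}\frac{|h_{ij}|^2}{\pi_{ij}}\,dt,$$

with $0/0=0$. The last integral has finite expectation, so $h_{ij}=0$ almost everywhere on $\{\pi_{ij}=0\}$.

We have $\sum_{i,j}\langle h_{ij},y_i+y_j\rangle=2\,\mathrm{rk}_t$. Cauchy–Schwarz and (7) therefore give

$$\sum_{i,j}\frac{|h_{ij}|^2}{\pi_{ij}}\ge\frac{2\,\mathrm{rk}_t}{1+r(t)}.$$

Since $\mathsf H(\pi(T))=2\mathsf H(p(T))$, it follows that

$$I(S;S')=2\mathsf H(p(0))-\mathsf H(\pi(0))\le m\int_0^T\frac{r(t)}{1+r(t)}\,dt=m\int_0^r\frac{s\,ds}{1-s^2}=G_m(r).$$

**General laws.** Approximate $S$ in $L^1$ by finitely valued vectors. The corresponding pairs are tight and uniformly integrable. Any weak subsequential limit is exchangeable with marginals $\nu$. The regression identity passes to the limit when tested against bounded continuous functions, and the information bound passes by (F1).

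The same argument shows that the admissible joint laws form a compact set for each $(\nu,r)$. The constraints are jointly Borel, since countably many test functions suffice. By (F2), the pair can be chosen measurably in $(\nu,r)$.

**Releases.** Apply the result with $r=\rho$ to the law of $S$ given $U$, and release $Z=S'$. By exchangeability, $M(Z)=\bar\mu(U)+\rho(S'-\bar\mu(U))$, which has the law of $\phi_A^\rho(U)$. The leakage is $I(S;S'\mid U)\le G_m(\rho)$.

In the Gaussian model, (1) with $\Psi=|\cdot|^2$ gives $\mathbb E|A-M(Z)|^2\le m(1-\rho^2)$. The Gaussian maximum-entropy bound then gives $I(A;Z\mid U)\ge G_m(\rho)$. ∎

### A.2 Proof of Lemma 4.1

Suppose the two conditional-mean identities and the information bound hold at index $k-1$. Given $H_{k-1}$, draw a partner $S_k$ of $S$ from Proposition 3.1 with parameter $r_k$. Set $M_k=(1-r_k)M_{k-1}+r_kS_k$.

Exchangeability gives $\mathbb E[S\mid H_k]=M_k$. Also,

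$$\mathbb E[M_k\mid S,H_{k-1}]=(1-r_k^2)M_{k-1}+r_k^2S.$$

Since $1-\epsilon_k=(1-r_k^2)(1-\epsilon_{k-1})$, this implies $\mathbb E[M_k\mid S]=\epsilon_kS$. The chain rule gives

$$I(S;H_k)\le\frac m2\log\frac1{1-\epsilon_{k-1}}+G_m(r_k)=\frac m2\log\frac1{1-\epsilon_k}.$$

The pair $(S_k,H_{k-1})$ has the law of $(S,H_{k-1})$. Hence $\mathbb E[M_{k-1}\mid S_k]=\epsilon_{k-1}S_k$, and so $\mathbb E[M_k\mid S_k]=v_kS_k$. Jensen's inequality proves the convex-order claim.

To start the recursion, set $M_j=0$ for $j<-n$ and take a first step with parameter $\sqrt{\epsilon_{-n}}$. All four claims then hold for $k>-n$. Each $M_k$ is a conditional expectation of $S$, so these vectors are uniformly integrable and the joint laws are tight on $\mathbb R^m\times(\mathbb R^m)^{\mathbb Z}$.

Take a weak subsequential limit as $n\to\infty$. The conditional-mean identities pass to the limit against bounded continuous test functions. The convex-order inequalities pass for maxima of finitely many affine functions. The information bounds pass by (F1).

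As in A.1, the admissible laws form a compact set defined by Borel constraints. By (F2), the choice can be made measurably in the law of $S$ and the sequence $(\epsilon_k)$. ∎

### A.3 Proof of Theorem 3.2(i)

Work conditionally on $U=u$ with $S$ centered, and apply Lemma 4.1 to the schedule (3). Put

$$\Delta:=\log q=\frac{q-1}2,\qquad \sigma:=\frac{q-3}4,\qquad g(v):=-\log(1-v^2).$$

Then $C^\star=\kappa(1+\sigma)$. The values $\Delta=1.2564\ldots$, $\kappa=1.0881\ldots$ and $\sigma=0.1282\ldots$ show that

$$\kappa\le4/q,\qquad \Delta^2/12\le2\sigma,\qquad \log\kappa+\tfrac32\sigma<0.28.\tag{8}$$

**Step 1: $v_k\ge z_k/(1+z_k)$.** Write $z=z_k$ and $w=1-\epsilon_{k-1}$. The function $f(x)=2x-x^2/w$ is strictly increasing on $[0,w]$. We have $1-v_k=w(1-r_k)\in[0,w]$ and $f(1-v_k)=1-\epsilon_k$. It therefore suffices to show that $f(1/(1+z))\ge1-\epsilon_k$.

Since $\kappa/q^2=\kappa-1$, we have $1/w=1+s$ with $s=(\kappa-1)z^2/(1+2z/q)$. The required inequality is

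$$\frac{1+2z-s}{(1+z)^2}\ge\frac{1+2z}{1+2z+\kappa z^2}.$$

It simplifies to $(1+2z)(1+2z/q)\ge1+2z+\kappa z^2$, which follows from $\kappa\le4/q$.

**Step 2: usefulness.** Let $k$ be the last index included in (4), and put

$$\theta:=\log\frac{q^\rho-1}{q-q^\rho},\qquad v:=\frac{z_k}{1+z_k}.$$

Then $\log z_k$ is uniform on $[\theta,\theta+\Delta)$, so

$$\mathbb Ev=\frac1\Delta\log\frac{1+qe^\theta}{1+e^\theta}=\rho.$$

Lemma 4.1, Step 1 and (F3) give $\mathbb E\Psi(M_k)\ge\mathbb E\Psi(vS)\ge\mathbb E\Psi(\rho S)$.

**Step 3: reduction to a scalar bound.** By (3), $1/(1-\epsilon_k)=1+\kappa v^2/(1-v^2)$. For $x\ge0$, the quantity $\log(1+\kappa x)$ is at most both $\kappa\log(1+x)$ and $\log\kappa+\log(1+x)$. Put $\Gamma(\rho):=\mathbb Eg(v)$. Since $\xi$ is independent of the data,

$$\mathcal L(Z_\rho)\le\frac m2\,\mathbb E\log\frac1{1-\epsilon_k}\le\frac m2\min\{\kappa\Gamma(\rho),\ \Gamma(\rho)+\log\kappa\}.\tag{9}$$

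**Step 4: bounding $\Gamma$.** Let $h(x)=x\coth x$. Differentiating $\theta$ gives

$$J:=\rho(1-\rho)\frac{d\theta}{d\rho}=(1-\rho)\,h\Big(\frac{\Delta\rho}2\Big)+\rho\,h\Big(\frac{\Delta(1-\rho)}2\Big).$$

The function $h$ is convex, with $h(0)=1$ and $h(\Delta/2)=1+\sigma$, and it satisfies $h(x)\le1+x^2/3$. Use the quadratic bound and (8) on the first term, and convexity on the second. This gives

$$J-1\le\sigma\rho(1-\rho)(1+2\rho).\tag{10}$$

Shifting the window $[\theta,\theta+\Delta)$ gives

$$\frac{d\rho}{d\theta}=\mathbb E[v(1-v)]=\rho(1-\rho)-\operatorname{Var}v,\qquad \frac{d\Gamma}{d\theta}=2\,\mathbb E\frac{v^2}{1+v}.$$

The first identity says that $\operatorname{Var}v=\rho(1-\rho)(J-1)/J$. For the second,

$$\mathbb E\frac{v^2}{1+v}=\frac{\rho^2}{1+\rho}+\mathbb E\frac{(v-\rho)^2}{(1+\rho)^2(1+v)}\le\frac{\rho^2}{1+\rho}+\frac{\operatorname{Var}v}{(1+\rho)^2}.$$

Combining these with (10),

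$$\Gamma'(\rho)\le g'(\rho)\Big[1+\frac{(J-1)(1+\rho^2)}{\rho(1+\rho)}\Big]\le g'(\rho)\Big[1+\sigma\,\frac{(1-\rho)(1+2\rho)(1+\rho^2)}{1+\rho}\Big].$$

The last numerator equals $1+\rho-\rho^2+\rho^3-2\rho^4\le1+\rho$, so $\Gamma'\le(1+\sigma)g'$. The same display gives

$$\Gamma'(\rho)-g'(\rho)\le2\sigma\rho\,\frac{(1+2\rho)(1+\rho^2)}{(1+\rho)^2}\le3\sigma\rho.$$

Since $\Gamma(0+)=0$, we obtain $\Gamma\le(1+\sigma)g$ and $\Gamma\le g+\frac32\sigma$. With (8) and (9), these prove both leakage bounds.

**Step 5: the gap.** Lemma 4.1 gives the identity in (2) with $\epsilon(\rho)=\mathbb E\epsilon_k$. This is a sliding average of a function that increases strictly from $0$ to $1$, so it is an increasing bijection of $(0,1)$. Since $\epsilon_k\ge v^2$, we have $\epsilon(\rho)\ge\rho^2$. Jensen's inequality and Steps 3 and 4 give

$$1-\epsilon(\rho)\ge\exp\mathbb E\log(1-\epsilon_k)\ge(1-\rho^2)^{C^\star}\ge1-C^\star\rho^2.$$

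This completes the proof. ∎

### A.4 Proof of Theorem 3.3

**Lemma A.1.** *Fix $\theta_0\in(0,1)$. For all large $m$ there are unit vectors $c_1,\dots,c_N\in\mathbb R^m$, with average $\bar c$, such that*

$$|\bar c|\le\frac1m,\qquad |\langle c_i,c_j\rangle|\le4\sqrt{\theta_0}\quad(i\ne j),\qquad \frac1N\sum_ae^{m\langle\theta,c_a\rangle}\le2e^{m|\theta|^2/2}\quad(|\theta|\le\theta_0).$$

*Proof.* Take $N=\lceil e^{3m\theta_0}\rceil$ independent uniform points of $\{\pm m^{-1/2}\}^m$. The first property fails with probability at most $m^2/N$. By Hoeffding's inequality, the second fails with probability at most $N^2e^{-8m\theta_0}$.

For the third, the feature map $\Phi(x)=\bigoplus_{j\ge0}x^{\otimes j}/\sqrt{j!}$ gives

$$e^{m\langle\theta,c\rangle}=\big\langle\Phi(\sqrt{m/\theta_0}\,\theta),\ \Phi(\sqrt{m\theta_0}\,c)\big\rangle.$$

Both vectors have squared norm at most $e^{m\theta_0}$. By Cauchy–Schwarz, the supremum over $|\theta|\le\theta_0$ of the deviation of the empirical average from its mean has second moment at most $e^{2m\theta_0}/N$. The mean is $\prod_l\cosh(\sqrt m\,\theta_l)\le e^{m|\theta|^2/2}$. So the third property fails with probability at most $e^{-m\theta_0}$. All three failure probabilities tend to zero. ∎

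**(a) implies (b).** We use only the following weaker form of (a).

*(a′) Statement (a) holds for matching models, with usefulness required only for the matching loss.*

Fix $\eta,\theta_0\in(0,1)$ and a small $\delta$ allowed by (a′). Take the matching model given by Lemma A.1 and the releases given by (a′). Below, $o(1)$ refers to $m\to\infty$. Put

$$\tau:=\frac{\theta_0}n,\qquad \lambda:=\frac1{1+4n\sqrt{\theta_0}},\qquad \psi(x):=\max_{0\le s\le\tau}\Big(sx-\frac{s^2}2\Big)\ge0.$$

For a set $E$ of at most $n$ indices, let $F_E(a):=\sum_{i\in E}\psi(\langle c_i,c_a\rangle)$.

*An exponential moment bound.* For $(s_i)\in[0,\tau]^E$, the vector $\theta=\lambda\sum_is_ic_i$ satisfies $|\theta|\le\theta_0$. Near-orthogonality gives $|\theta|^2\le\lambda\sum_is_i^2$. By Lemma A.1,

$$\mathbb E\exp\Big(m\lambda\sum_{i\in E}\big(s_i\langle c_i,c_A\rangle-s_i^2/2\big)\Big)\le2.$$

Restricting $s$ to multiples of $1/m$ lowers each maximum by at most $2/m$. Summing over this grid gives, for every fixed $E$,

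$$\mathbb Ee^{m\lambda F_E(A)}\le2e^{2n}(m+1)^n.\tag{11}$$

*The information in past decisions.* Let $i_k$ be a Bayes decision given $Z_k$. Put $x_k:=\langle c_{i_k},c_A\rangle$ and $E_k:=\{i_1,\dots,i_k\}$. Usefulness for the matching loss gives

$$\mathbb Ex_k\ge\mathbb E\max_i\big\langle c_i,\ \delta t_kc_A+(1-\delta t_k)\bar c\big\rangle\ge\delta t_k-\frac1m.\tag{12}$$

By monotonicity, $E_k$ is a function of $Z_k$. Apply the Donsker–Varadhan inequality $\mathbb E_Pf\le D_{\rm KL}(P\|P')+\log\mathbb E_{P'}e^f$ to the joint and product laws of $(A,E_k)$. With (11), it gives

$$\mathbb EF_{E_k}(A)\le\frac{I(A;Z_k)}{m\lambda}+o(1)\le\frac{(1+\eta)\delta^2w_k}{2\lambda}+o(1).\tag{13}$$

*Extracting the sequence.* Let $B_0:=0$ and $B_k:=\min\{\tau,\max(0,x_1,\dots,x_k)\}$. If $B_j>B_{j-1}$, then $x_j$ exceeds all earlier values, so $i_j$ is a new index. In that case $\psi(x_j)\ge B_j^2/2$. Also $(x-\tau)_+\le\psi(x)/\tau$ for all $x$. Hence

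$$Q_k(B)\le2F_{E_k}(A),\qquad x_k-B_k\le F_{E_k}(A)/\tau.$$

By (12) and (13), the sequence $b=B/\delta$ satisfies

$$\mathbb EQ_k(b)\le\frac{(1+\eta)w_k}\lambda+o(1),\qquad \mathbb Eb_k\ge t_k-\frac{(1+\eta)\delta w_k}{2\lambda\tau}-o(1).$$

Choose $\eta$ and $\theta_0$ small, then $\delta$ small, then $m$ large. This yields sequences that satisfy (b) up to arbitrarily small errors. Since $b_k^2\le Q_k(b)$, they are tight and uniformly integrable. Each $Q_k$ is nonnegative and lower semicontinuous, so a weak subsequential limit satisfies (b) exactly.

**(b) implies (a).** Choose $\eta'>0$ with $(1+\eta')^3\le1+\eta$. For a large enough constant $K$, the bounded sequence $b'_k:=(1+\eta')\min(b_k,K)$ satisfies $\mathbb Eb'_k\ge t_k$ and $Q_k(b')\le(1+\eta')^2Q_k(b)$.

Draw $b'$ as the public seed. At each $j$ with $b'_j>b'_{j-1}$, draw a partner $S_j$ from Proposition 3.1, applied to the law of $S$ given $U$ with parameter $\delta b'_j$. Make these draws conditionally independent. Let $Z_k$ contain the seed and all partners drawn up to index $k$.

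Mutual information is subadditive over conditionally independent outputs. For small $\delta$, uniformly in the model and the dimension,

$$\mathcal L(Z_k)\le\mathbb E\sum_{j\le k}G_m(\delta b'_j)\,\mathbf 1\{b'_j>b'_{j-1}\}\le(1+\eta')\frac{m\delta^2}2\,\mathbb EQ_k(b')\le(1+\eta)\frac{m\delta^2w_k}2.$$

Given the seed, the latest partner alone is $\delta b'_k$-useful, and the empty release is $0$-useful. Further information can only increase $\mathbb E\Psi(M)$. By (F3), applied conditionally on $U$, the release $Z_k$ is $\delta t_k$-useful. ∎

### A.5 Proof of Theorem 3.2(ii)

Choose $\gamma>1$ with $C':=C\gamma^2<C^\star$. Put $t_k=\gamma^k$ for $0\le k\le n$, $w_k=Ct_k^2$ and $T=t_n$. We show that (b) fails for large $n$.

Suppose $b$ satisfies (b). For $t\in(t_{k-1},t_k]$, set $b(t)=b_k$ and $Q(t)=Q_k(b)$. Then $\mathbb Eb(t)\ge t$ and $\mathbb EQ(t)\le C't^2$ on $(1,T]$.

Let $a_1<a_2<\cdots$ be the distinct values of $b$ that exceed $1$, and put $a_0=1$. If $a_j$ first appears at index $k$, put $u_j=t_{k-1}$. Then

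$$(b(t)-1)_+=\sum_{j:\,u_j<t}(a_j-a_{j-1}),\qquad Q(t)\ge\sum_{j:\,u_j<t}a_j^2.$$

Integrate the first relation against $t^{-2}dt$ on $(1,T]$ plus an atom of mass $1/T$ at $T$. Integrate the second against $2t^{-3}dt$ plus an atom of mass $1/T^2$ at $T$. Taking expectations gives

$$\mathbb E\sum_j\frac{a_j-a_{j-1}}{u_j}\ge\log T,\qquad \mathbb E\sum_j\frac{a_j^2}{u_j^2}\le C'(2\log T+1).$$

By the definition of $C^\star$, we have $(1-1/x)^2\le(\log x)/(2C^\star)$ for $x\ge1$. Telescoping, and using $\mathbb Eb_n^2\le C'T^2$ with Jensen's inequality,

$$\mathbb E\sum_j\Big(1-\frac{a_{j-1}}{a_j}\Big)^2\le\frac{\mathbb E\log\max(1,b_n)}{2C^\star}\le\frac{\log(1+C'T^2)}{4C^\star}.$$

Cauchy–Schwarz combines these three bounds into

$$(\log T)^2\le\frac{C'}{4C^\star}(2\log T+1)\log(1+C'T^2).$$

The right side is asymptotic to $(C'/C^\star)(\log T)^2$, so the inequality is false for large $n$.

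Fix such an $n$. By A.4, statement (a′) fails. So there is an $\eta>0$ such that, for arbitrarily small $\delta$, some matching model has no monotone family that is $\delta t_k$-useful for the matching loss with leakage at most $(1+\eta)Cm\delta^2t_k^2/2$ at every $k$. For small $\delta$, these bounds exceed $C\,G_m(\delta t_k)$ in every dimension. Taking $\rho_k=\delta t_k$ proves the claim. ∎
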